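# What BlockBoost Converges To: Block Size, ℓ1 Regularization and Entropic Value at Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

BlockBoost is a variant of AdaBoost for time series whose weights are constant on $K$ contiguous blocks of length $L$. We determine the classifier it produces when run to convergence, for a fixed finite class of binary hypotheses and an exact weak learner. The answer depends on the blocking only through $r=\lim(\log K)/L$.

Consider a noisy stationary sequence that mixes faster than any polynomial and has a differentiable, strictly convex and coercive limiting log-loss $\Lambda$. For $L\to\infty$ and $r>0$, the ensemble converges in direction to the minimizer of $\Lambda(w)+\rho\|w\|_1$, although the algorithm contains no penalty. Below a critical value $r^*$, the penalty $\rho$ is the one that makes this minimum equal to $-r$; above $r^*$ it is zero. For independent data and $0<r<r^*$, the limit minimizes the entropic Value at Risk of the negative margin at confidence level $1-e^{-r}$.

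For independent, weakly learnable data with edge $\gamma$ and $0<r<\infty$, the worst-case limiting error is exactly the root $\epsilon<1-2\gamma$ of $\mathrm{kl}(1-2\gamma\,\|\,\epsilon)=r$. No booster that combines weak hypotheses obtained from block-constant weights improves on this by more than a factor of two. Under random classification noise, BlockBoost fails for every block size on a four-point independent source. On sufficiently persistent finite Markov chains with a margin, it recovers the target exactly once $r$ is large enough.

## 1 Introduction

Much of what is known about AdaBoost [7] was learned by asking where it goes when it is never stopped. Grove and Schuurmans [8] observed that it eventually overfits. Rudin, Daubechies and Schapire [17] showed that its limit need not maximize the margin. Long and Servedio [10] showed that random label noise can move the limit to a useless classifier.

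Alagbe, Bamogo and Beaulac [2] recently adapted AdaBoost to time series. Their algorithm, BlockBoost, cuts $T=KL$ observations into $K$ blocks of length $L$ and reweights whole blocks. They bound its block training error and give a generalization bound for $\beta$-mixing data, which is informative when $K\beta(L)\to0$. They regard $L$ as a regularization scale and select it by tuning. This suggests a question that their analysis does not raise: *which classifier does a given block size select?*

We pursue three objectives, always for a fixed finite hypothesis class and an exact weak learner.

The first is to identify the limit. For noisy, rapidly mixing sequences with a smooth limiting loss, Theorem 3.1 shows that it is a point on an $\ell_1$ regularization path, with an explicit penalty determined by $(\log K)/L$.

The second is to measure the cost of blocking. For independent data, Theorem 4.1 gives the exact worst-case error under the weak learning assumption. In that setting, weak learning implies strong learning with block weights if and only if $L=o(\log T)$.

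The third is to find when blocking protects against label noise. Theorem 4.3 and Proposition 4.4 give two sources with the same marginal law. BlockBoost learns the persistent one exactly and fails on the independent one for every block size. Thus BlockBoost is not noise tolerant in general, a question left open in [2].

The closest results on the limit of boosting require a change to the algorithm. Rosset, Zhu and Hastie [16] relate small steps and early stopping to the $\ell_1$ path, exactly only under a monotonicity condition. Telgarsky [20] proves that shrinkage gives approximately maximal margins. Lozano, Kulkarni and Schapire [11] impose an $\ell_1$ constraint to obtain consistency for mixing data. Our theorem needs no shrinkage, stopping rule, constraint or monotonicity.

Blocks have also appeared in related problems. Meinshausen and Bühlmann [13] optimize the worst block in regression, in order to recover effects common to heterogeneous regimes. Makhija and Saket [12] prove that boosting bag-level accuracy is impossible when only aggregate labels are seen. Here every label is seen and only the weights are restricted.

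The logarithmic scale comes from the Erdős–Rényi law of large numbers [6]. Our formula for the empirical loss is the freezing formula of Derrida's random energy model [5]; see also [3]. The duality between $\ell_1$-penalized exponential loss and entropy is known as well [19]. To our knowledge, these ideas have not been used to identify the output of a boosting algorithm with block weights.

## 2 Background and Preliminaries

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $D$ is relative entropy, and $\mathrm{kl}$ is relative entropy between Bernoulli laws.

### 2.1 The block boosting algorithm

Let $(X_t,Y_t)$ be a stationary sequence with $Y_t\in\{\pm1\}$. Let $H=\{\pm h_1,\dots,\pm h_d\}$ be a fixed class of $\{\pm1\}$-valued hypotheses, and write $f_w=\sum_jw_jh_j$. Put
$$U_t=(Y_th_j(X_t))_{j\le d},\qquad A_k=\frac1L\sum_{t=(k-1)L+1}^{kL}U_t,\qquad r_T=\frac{\log K}{L}.$$
Define the empirical log-loss and the block weights by
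$$F_T(w)=\frac1L\log\Big(\frac1K\sum_{k=1}^Ke^{-L\langle w,A_k\rangle}\Big),\qquad W_k^w\propto e^{-L\langle w,A_k\rangle}.$$

BlockBoost starts from $w_0=0$. In round $m$ it computes $\bar A=\sum_kW_k^{w_{m-1}}A_k=-\nabla F_T(w_{m-1})$, picks any $j$ maximizing $|\bar A_j|$, and sets
$$g_m=\|\bar A\|_\infty,\qquad \alpha_m=\operatorname{artanh}g_m,\qquad w_m=w_{m-1}+\frac{\alpha_m}{L}\operatorname{sgn}(\bar A_j)\,e_j .$$
This is Algorithm 2 of [2], with weighted error $(1-g_m)/2$ and ensemble $Lf_{w_m}$. If $g_m=0$ the iterates stay fixed. We write $v_M=w_M/\|w_M\|$.

The smallest block margin and its best value are
$$\hat m(w)=\min_k\langle w,A_k\rangle,\qquad\hat\rho=\max_{\|v\|\le1}\hat m(v).$$
The functions $F_T$ and $-\hat m$ are convex and 1-Lipschitz, and
$$-\hat m(w)-r_T\le F_T(w)\le-\hat m(w),\qquad \hat\rho\le g_m.\tag{2.1}$$

Limits are taken as $T\to\infty$. Fix any sequence $M_T$ with $M_T/L\to\infty$. A statement holds **in the long run** if, with probability tending to one, it holds simultaneously for all $M\ge M_T$.

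### 2.2 Stationary sequences and the limiting loss

We use three assumptions.

**(A1)** The strong mixing coefficients of $(U_t)$ satisfy $\alpha_{\rm mix}(n)=O(n^{-q})$ for every $q$.

**(A2)** The limit $\Lambda(w)=\lim_n\frac1n\log\mathbb E\exp(-\sum_{t\le n}\langle w,U_t\rangle)$ exists and is differentiable on $\mathbb R^d$.

**(A3)** $\Lambda$ is strictly convex, $\Lambda(w)\to\infty$ as $\|w\|\to\infty$, and $\mathbb EU_1\ne0$.

By Jensen's inequality $\Lambda(w)\ge-\langle w,\mathbb EU_1\rangle$, so $\nabla\Lambda(0)=-\mathbb EU_1$. Assumption (A3) expresses the presence of noise. It implies $\|\mathbb EU_1\|_\infty<1$.

Assumptions (A1) and (A2) hold for i.i.d. data and for hidden Markov sources with a finite, irreducible, aperiodic chain. There $\Lambda$ is the logarithm of a Perron root, so it is analytic. Suppose also that the labels are flipped independently at rate $\eta\in(0,1/2)$, the $h_j(X_1)$ are linearly independent, and $\mathbb EU_1\neq0$. Then $\Lambda(w)\ge\log\eta+\mathbb E|f_w(X_1)|$, so $\Lambda$ is coercive. An analytic, convex and coercive function is strictly convex, so (A3) holds.

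We need one consequence of the Gärtner–Ellis theorem [4, Theorem 2.3.6]. Under (A2), fix $w$ and put $\lambda(s)=\Lambda(sw)$ and $i(s)=s\lambda'(s)-\lambda(s)$. For all $s$ and all $\delta>0$,
$$\liminf_{L\to\infty}\tfrac1L\log\mathbb P\big(-\langle w,A_1\rangle>\lambda'(s)-\delta\big)\ge-i(s).\tag{2.2}$$

### 2.3 Entropic Value at Risk and the regularization path

For $0\le r<\infty$ define
$$m_r(v)=\sup_{s>0}\frac{-r-\Lambda(sv)}{s}.\tag{2.3}$$
For i.i.d. data and $r>0$, the number $-m_r(v)$ is the entropic Value at Risk of $-Yf_v(X)$ at confidence level $1-e^{-r}$. If $\mu$ is the law of $U_1$, its dual representation [1] is
$$m_r(v)=\min\{\mathbb E_\nu\langle v,U\rangle:\ D(\nu\|\mu)\le r\}.\tag{2.4}$$

Under (A3), let $w^*$ minimize $\Lambda$ and put $r^*=-\Lambda(w^*)>0$. For $r\in[0,\infty]$ define
$$\rho(r)=\min\Big\{\rho\ge0:\ \min_w\big[\Lambda(w)+\rho\|w\|\big]\ge-r\Big\}.$$
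For $r>0$, let $w^{(r)}$ be the minimizer of $\Lambda+\rho(r)\|\cdot\|$. It is nonzero, and we put $v^{(r)}=w^{(r)}/\|w^{(r)}\|$. For $r\ge r^*$ we have $\rho(r)=0$ and $w^{(r)}=w^*$.

**Lemma 2.1.** *Assume (A2) and (A3). For $r<\infty$ we have $\rho(r)=\max_{\|v\|\le1}m_r(v)$, which is positive if and only if $r<r^*$. For $0<r\le r^*$, the maximum of $m_r$ on the unit sphere is $\rho(r)$ and is attained only at $v^{(r)}$. For every $r>0$, $\Lambda(w^{(r)})\le-\min(r,r^*)$.*

*Proof.* See Appendix A.1. □

## 3 The Limit of Block Boosting

### 3.1 Implicit regularization

**Theorem 3.1 (Limit of BlockBoost).** *Assume (A1)–(A3), $L\to\infty$ and $r_T\to r\in[0,\infty]$. For every $\delta>0$ the following hold in the long run.*

1. *If $r>0$, then $\|v_M-v^{(r)}\|\le\delta$.*
2. *If $r=0$ and a unique $h\in H$ maximizes $\mathbb E[Yh(X)]$, then $\operatorname{sgn}f_{w_M}=h$.*
3. *If $r<r^*$, then $|\hat m(v_M)-\rho(r)|\le\delta$. In particular, the blocks are separable.*
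4. *If $r>r^*$, then $\hat m(w)<0$ for all $w\ne0$, and $\|w_M-w^*\|\le\delta$.*

*For i.i.d. data, the condition $L\to\infty$ may be dropped.*

*Proof.* See Appendix A.2. □

The theorem separates three regimes. Blocks shorter than about $(\log T)/r^*$ do not regularize the limiting loss $\Lambda$. On i.i.d. data they give exactly the limit of AdaBoost. Longer blocks of logarithmic length sweep out the whole $\ell_1$ path, and the block size plays the role of the penalty. When $L/\log T\to\infty$, boosting has no effect and the output is the best weak hypothesis, provided it is unique.

For i.i.d. data and $0<r<r^*$, Lemma 2.1 gives another description. The limit minimizes, over voting classifiers, the entropic Value at Risk of the negative margin at level $1-e^{-r}\approx1-K^{-1/L}$.

### 3.2 Analysis

The proof has three ingredients. The first is that $F_T$ does not in general converge to $\Lambda$, because the blocks that dominate the expectation may be too rare to appear in the sample. Define $F=\Lambda$ if $r=\infty$, and otherwise
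$$F(w)=\inf_{0<s\le1}\Big\{\frac{\Lambda(sw)+r}{s}-r\Big\}.\tag{3.1}$$

**Lemma 3.2.** *Assume (A1), (A2), $L\to\infty$ and $r_T\to r$. Then $F_T\to F$ locally uniformly, in probability. If $r<\infty$, then also $\hat m\to m_r$ locally uniformly, in probability. For i.i.d. data, the condition $L\to\infty$ may be dropped.*

The second ingredient is deterministic. Put $S_m=\frac1L\sum_{i\le m}\alpha_i$, so that $S_m\ge\|w_m\|$. Let $V(w)$ be the largest, over $j$, of the variance of $k\mapsto A_{k,j}$ under the weights $W^w$. Define
$$\mathcal D_T=\{w:F_T(w)\le-\hat\rho\|w\|/2\},\qquad V_T=\sup_{w\in\mathcal D_T}V(w).$$

**Lemma 3.3.** *Suppose $\hat\rho<1$. Then*
$$F_T(w_{m-1})-F_T(w_m)\ge\tfrac12g_m(S_m-S_{m-1}),\qquad S_m-S_{m-1}\ge g_m/L.\tag{3.2}$$
*If also $\hat\rho>0$, then whenever the right side is positive,*
$$\hat m(v_M)\ge\hat\rho-\frac{V_T}{1-\hat\rho}-\frac{\log K}{M\hat\rho}.\tag{3.3}$$

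The step $\alpha_m$ is designed for outcomes equal to $\pm1$. If the weighted block averages vary little, it falls far short of a line search, and (3.3) turns this into margin maximization. The third ingredient shows that they do vary little, even after arbitrarily many rounds.

**Lemma 3.4.** *Under the assumptions of Theorem 3.1 with $r<r^*$, $V_T\to0$ in probability.*

*Proof of Lemmas 3.2–3.4.* See Appendices A.1 and A.2. □

### 3.3 Margin maximization for independent data

For independent data the variance bound has a finite-sample form, which needs no noise and no relation between $K$ and $L$.

**Theorem 3.5.** *Let the $U_t$ be i.i.d. with law $\mu$. There is a constant $C$, depending only on $\mu$, with the following property. For all $K,L\ge1$ and $\delta\in(0,1/2]$, with probability at least $1-\delta$,*
$$\sup_{w\in\mathbb R^d}V(w)\le C\,\frac{\log(L/\delta)}{L}.$$
*On this event, if $0<\hat\rho<1$, then (3.3) holds with $C\log(L/\delta)/L$ in place of $V_T$.*

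*Proof.* We average the compositions of two distant blocks, and show that the averaged composition is far more frequent in the sample. See Appendix A.3. □

AdaBoost can stay a constant away from the maximum margin forever [17]. On independent data, BlockBoost comes within $O(\log L/L)$ of the maximum block margin, uniformly in $K$, whenever that margin is positive and bounded away from one.

## 4 Consequences for the Block Boosting Algorithm

### 4.1 Weak and strong learnability

Call an i.i.d. source with a finite class $H$ **$\gamma$-weakly learnable** if, for every distribution on the support of $(X,Y)$, some $h\in H$ has error at most $\frac12-\gamma$. We exclude the trivial case in which some $h\in H$ is perfect. The error of $w$ is $\mathbb P(Yf_w(X)\le0)$ on a fresh example.

Let $\theta=2\gamma\in(0,1)$. For $0<r<\infty$, let $\epsilon^*\in(0,1-\theta)$ solve
$$\mathrm{kl}(1-\theta\,\|\,\epsilon^*)=r.$$

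**Theorem 4.1 (Exact cost of blocking).** *Let $r_T\to r\in(0,\infty)$.*

1. *On every $\gamma$-weakly learnable source and for every $\delta>0$, BlockBoost has error at most $\epsilon^*+\delta$ in the long run.*
2. *For every $\epsilon\in(0,\epsilon^*)$, there is such a source on which BlockBoost has error at least $\epsilon$ in the long run.*
3. *For every $\epsilon\in(0,\epsilon^*)$, there are such a source and a weak learner with edge $\gamma$ that defeat all block boosters, in the following sense. With probability tending to one, every algorithm that queries only block-constant weights, and predicts by any function of the values of the returned hypotheses, has error at least $\epsilon/2$. This part needs only $\limsup r_T\le r$.*

*Proof.* See Appendix A.4. □

For example, $\gamma=0.1$ and $L\sim\log T$ give $\epsilon^*\approx0.16$, however large the sample. With unrestricted weights the error tends to zero, at the rate determined in [9].

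**Corollary 4.2.** *If $L=o(\log T)$ and $M>2\theta^{-2}\log K$, then on every $\gamma$-weakly learnable source BlockBoost has zero error with probability tending to one. If $L\ne o(\log T)$, no algorithm as in Theorem 4.1(3) has vanishing error for all such sources and weak learners.*

*Proof.* See Appendix A.4. □

This conflicts with the usual choice of block size. Suppose we know only that $\beta(n)\le e^{-cn}$, and we choose $L$ so that $Ke^{-cL}\to0$, as the bound in [2] suggests. Then $\limsup r_T\le c$, and strong learning fails even on the i.i.d. members of that class.

### 4.2 Robustness to label noise

Let $Y_t=\xi_tc(X_t)$, where the signs $\xi_t$ are i.i.d., independent of $(X_t)$, and negative with probability $\eta\in(0,1/2)$. Suppose the target has a margin: $c(X)f_v(X)\ge\theta>0$ almost surely for some $\|v\|=1$. Put
$$a=\tfrac12\log\frac{1-\eta}{\eta},\qquad\kappa=\frac{\cosh\big(a\frac{1-\theta}{1+\theta}\big)}{\cosh a}<1 .$$

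**Theorem 4.3 (Errors cannot persist).** *In this model, and under the assumptions of Theorem 3.1 with $r>0$, the set $\mathcal E=\{x:c(x)f_{w^{(r)}}(x)\le0\}$ satisfies*
$$\limsup_{n\to\infty}\ \mathbb P(X_1,\dots,X_n\in\mathcal E)^{1/n}\le\max(e^{-r},\kappa).$$
*In particular, let $(X_t)$ be a finite irreducible Markov chain with $P(x,x)>\max(e^{-r},\kappa)$ for every state $x$. Then in the long run BlockBoost outputs exactly $c$.*

Without persistence the conclusion fails, as a construction in the style of [10] shows. One source has to defeat the entire regularization path, because the penalty itself depends on the source.

**Proposition 4.4.** *Let $c\equiv1$ and $h_j(x)=x_j$ on $\{\pm1\}^3$. Let the $X_t$ be i.i.d., with mass $b=(1-\pi)/3$ on each of $(1,1,1)$, $(1,1,-1)$ and $(1,-1,1)$, and mass $\pi$ on $(-1,1,1)$. Suppose $0<\pi/b<\sinh(a/3)/\sinh a$. Then, for every sequence of block sizes, BlockBoost misclassifies $(-1,1,1)$ in the long run.*

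*Proof of Theorem 4.3 and Proposition 4.4.* See Appendix A.5. □

Take $\eta=0.1$ and $\pi=0.08$, which satisfy the condition. The majority vote is perfect, with $\theta=1/3$, so $\kappa=2\sqrt3/5<0.7$. On the i.i.d. source, BlockBoost disagrees with the target on at least 8% of the mass for every block size.

Now let $X_t$ repeat its previous value with probability $0.7$, and otherwise be redrawn from the same marginal. With $L\sim2\log T$ we have $e^{-r}<0.7$, so BlockBoost recovers the target exactly. AdaBoost still fails, since its limit depends only on the marginal. In this successful case $K\beta(L)\to\infty$, so it lies outside the range of the generalization bound in [2].

## 5 Conclusion

Under our assumptions, the block size of BlockBoost has a precise meaning: $(\log K)/L$ fixes an $\ell_1$ penalty. For independent data it also fixes a confidence level for the entropic Value at Risk and the exact worst-case error. Blocking alone does not give tolerance to label noise, but blocking combined with enough persistence does.

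The results have limits. The class $H$ is fixed and finite, and since $L$ is of order $\log T$ in the intermediate regime, the limit may be approached slowly. We do not show that $\kappa$ is the best threshold in Theorem 4.3, and we do not treat the regression algorithm BlockBoost.R2.

## A Proofs of main results

### A.1 The limiting loss

**Proof of Lemma 2.1.** The function $m_r$ is positively homogeneous, and it is 1-Lipschitz because $\Lambda$ is. For $\rho\ge0$, the inequality $m_r\le\rho\|\cdot\|$ holds everywhere if and only if $\Lambda+\rho\|\cdot\|\ge-r$ holds everywhere. This gives the first claim.

Let $0<r\le r^*$. The maximum on the sphere is $\rho(r)$: by homogeneity if $r<r^*$, and because $m_{r^*}(w^*)\ge0$ if $r=r^*$. Let the unit vector $v$ attain it. The quotient in (2.3) tends to $-\infty$ as $s\to0$ and has a negative limit as $s\to\infty$. Hence its supremum is attained at some $s$, and $\Lambda(sv)+\rho(r)s=-r$. Therefore $sv=w^{(r)}$, which proves uniqueness and $\Lambda(w^{(r)})\le-r$. For $r>r^*$ the last claim is immediate. □

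**Proof of Lemma 3.2.** All the functions are 1-Lipschitz, so pointwise convergence suffices. Fix $w$.

*Upper bound.* Markov's inequality gives $F_T(sw)\le\Lambda(sw)+o_P(1)$. This is the upper bound when $r=\infty$. For $0<s\le1$, the inequality $(\sum x_k)^s\le\sum x_k^s$ gives
$$F_T(w)\le\frac{F_T(sw)+r_T}{s}-r_T.$$
So $F_T(w)\le F(w)+o_P(1)$.

*Lower bound.* If $r=0$, then $F(w)=-\langle w,\mathbb EU_1\rangle$, and the bound follows from Jensen's inequality and the ergodic theorem.

Let $r>0$ and use the notation of (2.2). Take $s\in[0,1]$ with $i(s)<r$, and $\delta\in(0,1)$ with $(1+\delta)i(s)<r$. Let $N$ count the blocks with $-\langle w,A_k\rangle>\lambda'(s)-\delta$, and write $\mathbb EN=Kp$. The indicators of two blocks whose indices differ by $j\ge1$ have covariance at most
$$\min(p,\alpha_{\rm mix}(j))\le p^{1-\delta}\alpha_{\rm mix}(j)^\delta.$$
By (A1), $\operatorname{Var}N\le C_\delta Kp^{1-\delta}$. By (2.2), $Kp^{1+\delta}\to\infty$. Chebyshev's inequality now gives $N\ge Kp/2$ with probability tending to one. Keeping only these blocks in $F_T$ and letting $\delta\to0$, we obtain
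$$F_T(w)\ge\lambda'(s)-i(s)-o_P(1).$$

The function $i$ is continuous and $i(0)=0$. If $i<r$ on $[0,1]$, take $s=1$; the bound is $\lambda(1)\ge F(w)$. Otherwise let $s$ increase to the first $s_0$ with $i(s_0)=r$. The bound tends to $(\lambda(s_0)+r)/s_0-r\ge F(w)$.

*Margins.* Let $r<\infty$. By (2.1), $|\hat m(v)+F_T(Rv)/R|\le r_T/R$. Moreover,
$$\frac{F(Rv)+r}{R}=\inf_{0<s\le R}\frac{\Lambda(sv)+r}{s}\longrightarrow-m_r(v)\qquad(R\to\infty).$$
Hence $\hat m(v)\to m_r(v)$ in probability.

Finally, suppose the data are i.i.d. and $L$ is constant along a subsequence. Then $r=\infty$, and $e^{LF_T(w)}\to e^{L\Lambda(w)}$ by the law of large numbers. □

### A.2 BlockBoost analysis

**Proof of Lemma 3.3.** We follow the one-step estimates of [18] and the quadratic bound of [20]. Since $\hat\rho<1$, no hypothesis is perfect on the sample, so $g_m<1$. Write $g=g_m$ and $\alpha=\alpha_m$. Let $b_k\in[-1,1]$ be the block averages of the chosen signed hypothesis, and put
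$$\phi(t)=\log\sum_kW_k^{w_{m-1}}e^{-tb_k}.$$
Then $L[F_T(w_{m-1})-F_T(w_m)]=-\phi(\alpha)$. Convexity of the exponential gives $e^{\phi(\alpha)}\le\cosh\alpha-g\sinh\alpha=1/\cosh\alpha$. Since $\log\cosh\alpha\ge\frac12\alpha\tanh\alpha$ and $\alpha\ge g$, (3.2) follows.

Summing (3.2) and using $g_m\ge\hat\rho$ gives $F_T(w_m)\le-\hat\rho S_m/2$. So the convex set $\mathcal D_T$ contains every iterate and every segment between iterates. Thus $\phi''\le V_T$ on $[0,\alpha]$, and
$$-\phi(\alpha)\ge\max\{\alpha g-V_T\alpha^2/2,\ \alpha-\log2\}.$$
Use the second bound if $\alpha\ge\log2/(1-\hat\rho)$, and the first otherwise. In both cases $-\phi(\alpha)\ge\alpha\,(\hat\rho-V_T/(1-\hat\rho))$. Summing and applying (2.1),
$$\hat m(w_M)\ge\Big(\hat\rho-\frac{V_T}{1-\hat\rho}\Big)S_M-r_T.$$
Now (3.3) follows from $S_M\ge\|w_M\|$ and $S_M\ge M\hat\rho/L$. □

**Proof of Lemma 3.4.** Every subsequence has a further subsequence along which the convergences in Lemma 3.2 hold almost surely. We may therefore treat them as deterministic. In particular $\hat\rho\to\rho(r)>0$.

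Suppose that $V(z_T)$ stays bounded away from zero along a subsequence, with $z_T\in\mathcal D_T$. After a further extraction, one of two cases holds.

- The points $z_T$ converge. Put $s_T=1$ and $G=F$.
- The norms $s_T=\|z_T\|$ tend to infinity and $z_T/s_T$ converges. Put $G=-m_r$.

In both cases $x_T=z_T/s_T$ tends to some $x$. By Lemma 3.2 and (2.1), $G_T=F_T(s_T\,\cdot)/s_T$ tends to $G$ locally uniformly. In the second case $m_r(x)\ge\rho(r)/2>0$, because $z_T\in\mathcal D_T$.

We claim that the convex function $G$ is differentiable at $x$. If $r=0$ it is linear. If $r>0$, the infimum defining $G(x)$, in (3.1) or (2.3), is attained at a finite positive $s$. Indeed, the quotient blows up as $s\to0$; in the second case it also has a positive limit as $s\to\infty$, while $G(x)<0$. So a differentiable function lies above $G$ and touches it at $x$, which proves the claim.

For $t,\delta>0$, Markov's inequality under $W^{z_T}$ gives
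$$W^{z_T}\{k:\mp A_{k,j}>\pm\partial_jG(x)+\delta\}\le\exp\Big(s_TL\big[G_T(x_T\pm te_j)-G_T(x_T)\mp t\,\partial_jG(x)-t\delta\big]\Big).$$
For small fixed $t$, the bracket has a negative limit. Hence the weights concentrate on blocks with $A_k$ near $-\nabla G(x)$. So $V(z_T)\to0$, a contradiction. □

**Proof of Theorem 3.1.** We have $\hat\rho\le g_1\to\|\mathbb EU_1\|_\infty<1$, so Lemma 3.3 applies with probability tending to one. Below, $o_P(1)$ terms are uniform over $M\ge M_T$.

*Case $r<r^*$.* By Lemmas 2.1 and 3.2, $\hat\rho\to\rho(r)>0$. By (3.3) and Lemma 3.4, $\hat m(v_M)=\rho(r)+o_P(1)$, which is part 3. Then $m_r(v_M)=\rho(r)+o_P(1)$. For $r>0$, the maximizer of $m_r$ on the compact unit sphere is unique, which gives part 1.

For $r=0$ we have $m_0(v)=\langle v,\mathbb EU_1\rangle$. Its unique maximizer is the signed coordinate vector of $h$. Once $v_M$ is at distance less than 1 from it, $\operatorname{sgn}f_{w_M}=h$. This is part 2.

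*Case $r\ge r^*$.* For finite $r$, the expression in (3.1) is at least $-r^*+(r-r^*)(1/s-1)$. Hence $\min F=F(w^*)=-r^*$, and $w^*$ is the only minimizer when $r>r^*$. The same holds for $r=\infty$.

We compare the iterates with the reference vector $w^*$, as in [14]. Put $B=\|w^*\|$ and $\Delta_m=F_T(w_m)-F_T(w^*)$. This sequence is nonincreasing, and $\Delta_0\le r^*+1$ with probability tending to one. Suppose $\Delta_M>\delta$. For $m\le M$, convexity gives
$$\delta<\Delta_{m-1}\le g_m(S_{m-1}+B).$$
By (3.2),
$$r^*+1\ge\frac\delta2\sum_{m\le M}\frac{S_m-S_{m-1}}{S_{m-1}+B}\ge\frac\delta2\log\frac{S_M+B}{B}.$$
Thus $S_M+B\le R:=Be^{2(r^*+1)/\delta}$, and so $g_m\ge\delta/R$ for $m\le M$. The second inequality in (3.2) then gives $M\le R^2L/\delta$. Since $M_T/L\to\infty$, we conclude that
$$F_T(w_M)\le-r^*+o_P(1).\tag{A.1}$$

Let $r>r^*$. On any sphere about $w^*$, the function $F$ exceeds $-r^*$ by a fixed amount. By Lemma 3.2 and convexity, $F_T$ exceeds $-r^*$ by half that amount on and outside the sphere, with probability tending to one. So (A.1) gives $w_M\to w^*$. Also, $F$ is coercive, so $F_T>0$ on some large sphere about the origin. There $\hat m<0$ by (2.1), and homogeneity extends this to all $w\neq0$. This proves parts 1 and 4.

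Let $r=r^*$. By (A.1), $\|w_M\|\ge r^*-o_P(1)$. By (A.1) and (2.1), $\hat m(w_M)\ge-o_P(1)$. Hence $m_{r^*}(v_M)\ge-o_P(1)$, and Lemma 2.1 gives part 1.

The case $r=\infty$ used only the convergence of $F_T$ and $g_1$. This proves the last sentence of the theorem. It also shows that for $L=1$ and ergodic data, the limit is that of the i.i.d. source with the same marginal, whenever that source satisfies (A3). □

### A.3 Margin maximization

**Proof of Theorem 3.5.** Let $\mu$ have $N$ atoms, the smallest of mass $\mu_{\min}$. The *type* of a block is the vector $n=(n_u)$ counting each atom $u$ in it. There are at most $Q=(L+1)^N$ types. Let $p(n)$ be the multinomial probability of type $n$, let $c(n)$ be the number of blocks of that type, and let $A(n)$ be their common average.

Put $B=2Q/\delta$. By the Markov and Chernoff inequalities and a union bound, with probability at least $1-\delta$ every type satisfies
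$$c(n)\le BKp(n),\qquad\text{and}\qquad c(n)\ge Kp(n)/2\ \text{ whenever }Kp(n)\ge8\log B.\tag{A.2}$$
We work on this event, which does not involve $w$.

Let $n,n'$ be observed types, so that $Kp(n)$ and $Kp(n')$ are at least $1/B$. Put $s_u=n_u+n'_u$ and $\Delta=\|A(n)-A(n')\|_\infty$. We round their midpoint in two ways, as in discrete convex analysis [15]. The number of odd $s_u$ is even, so there are types $n^+,n^-$ with $n^++n^-=n+n'$ and $|n_u^+-n_u^-|\le1$ for all $u$.

We use the bounds $\binom s{\lfloor s/2\rfloor}\ge2^s/(s+1)$ and $\binom sk\le2^se^{-(2k-s)^2/(2s)}$. They give
$$\Gamma:=\frac{p(n^+)p(n^-)}{p(n)p(n')}=\prod_u\frac{\binom{s_u}{n_u^+}}{\binom{s_u}{n_u}}\ge(2L+1)^{-N}\exp\Big(\sum_{u:s_u>0}\frac{(n_u-n_u')^2}{2s_u}\Big)\ge(2L+1)^{-N}e^{L\Delta^2/4}.$$
The last step uses Cauchy–Schwarz, $\sum_us_u=2L$ and $\|n-n'\|\ge L\Delta$.

The probabilities $p(n^+)$ and $p(n^-)$ differ by a factor of at most $R=(L/\mu_{\min})^N$. Hence $(Kp(n^\pm))^2\ge\Gamma/(RB^2)$. Suppose that
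$$\Gamma\ge\Gamma_0:=64RB^2\log^2B+4B^2Q^2L.$$
Then the lower bound in (A.2) applies to both $n^+$ and $n^-$.

Fix any $w$. The total weight $W(n)$ of type $n$ is proportional to $c(n)e^{-L\langle w,A(n)\rangle}$. Since $A(n^+)+A(n^-)=A(n)+A(n')$, the exponential factors cancel, and
$$W(n)W(n')=\frac{c(n)c(n')}{c(n^+)c(n^-)}\,W(n^+)W(n^-)\le\frac{4B^2}{\Gamma}\le\frac1{Q^2L}.$$

The condition $\Gamma\ge\Gamma_0$ holds whenever $\Delta^2\ge\Delta_0^2:=\frac4L(\log\Gamma_0+N\log(2L+1))$. So two blocks drawn independently from $W^w$ are at $\ell_\infty$ distance at least $\Delta_0$ with probability at most $1/L$. Therefore $V(w)\le\Delta_0^2/2+2/L$. Finally, $\Delta_0^2$ is at most a constant depending on $\mu$ times $\log(L/\delta)/L$. □

### A.4 Weak and strong learnability

**Proof of Theorem 4.1.** By the minimax theorem, weak learnability means that $\langle v,U\rangle\ge\theta$ almost surely for some $\|v\|\le1$. Hence $\theta\le\hat\rho\le g_1\to\|\mathbb EU_1\|_\infty<1$. Since $r<\infty$, we have $L\to\infty$. Theorem 3.5 with $\delta=1/L$, together with Lemma 3.2, gives
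$$m_r(v_M)\ge\max_{\|v\|\le1}m_r(v)-o_P(1)\ge\theta-o_P(1),\tag{A.3}$$
uniformly over $M\ge M_T$.

*Part 1.* We may assume $\epsilon^*+\delta<1-\theta$. Choose $q\in(1-\theta,1)$ with $\mathrm{kl}(q\|\epsilon^*+\delta)\le r$. Suppose a unit vector $v$ has an error set of mass $e\ge\epsilon^*+\delta$. If $e\ge q$, take $\nu=\mu$. Otherwise rescale $\mu$ on the error set and on its complement, so that the error set has $\nu$-mass $q$. Then $D(\nu\|\mu)=\mathrm{kl}(q\|e)\le r$. In both cases (2.4) gives $m_r(v)\le1-q<\theta$. By (A.3), such a $v$ cannot be $v_M$ in the long run.

*A family of sources.* Let $U=(U',U'')$ have independent parts. The vector $U''$ is uniform among the sign vectors of some fixed length whose coordinate average is a rational $\theta'\in[\theta,1)$. The vector $U'\in\{\pm1\}^n$ is all ones, except on an event $\mathcal E$ of probability $\epsilon$. Let $Y$ be an independent uniform sign, and put $X=YU$ and $h_j(x)=x_j$. The uniform vote over $U''$ has margin $\theta'$, so the source is $\gamma$-weakly learnable.

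*Part 2.* Let $n\ge3$ be odd. On $\mathcal E$, let $U'$ be uniform among the sign vectors with sum $-1$. Since $\epsilon<\epsilon^*$, there is $q\in(\epsilon,1-\theta)$ with $\mathrm{kl}(q\|\epsilon)=r$. Choose $n$ and $\theta'$ so that $\rho_0:=1-q-q/n>\theta'$.

Let $v^0$ be the uniform vote over $U'$. Its margin is $1$ off $\mathcal E$ and $-1/n$ on $\mathcal E$. Every $\nu$ with $D(\nu\|\mu)\le r$ has $\nu(\mathcal E)\le q$. Equality holds for the measure $\nu^*$ obtained by rescaling $\mu$ on $\mathcal E$ and on its complement. So $m_r(v^0)=\rho_0$.

We show that $v^0$ is the only maximizer of $m_r$ on the unit ball. The mean of $U$ under $\nu^*$ is $(\rho_0,\dots,\rho_0,\theta',\dots,\theta')$. Any maximizer $v=(v',v'')$ therefore satisfies
$$\rho_0\le m_r(v)\le\mathbb E_{\nu^*}\langle v,U\rangle\le\rho_0 .$$
It follows that $v''=0$, $v'\ge0$ and $\|v'\|=1$, and that $\nu^*$ attains the minimum in (2.4).

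Put $\psi=(\langle v,U\rangle-\mathbb E_\mu[\langle v,U\rangle\mid\mathcal E])\mathbf 1_{\mathcal E}$. The measure $(1-t\psi)\nu^*$ lowers the mean margin by $t\,\mathbb E_{\nu^*}\psi^2$. Its relative entropy is $r+O(t^2)$, because $d\nu^*/d\mu$ is constant on $\mathcal E$. Mixing in a proportion $O(t^2)$ of $\mu$ restores the constraint. Minimality therefore forces $\psi=0$. So $\langle v',u'\rangle$ is the same for all sign vectors $u'$ with sum $-1$. Swapping two opposite coordinates of $u'$ shows that $v=v^0$.

By (A.3), $v_M$ approaches $v^0$. In the long run it errs on all of $\mathcal E$.

*Part 3.* Let $n=2$. On $\mathcal E$, let $U'$ be $(1,-1)$ or $(-1,1)$ with equal probability. By the Chernoff bound, the probability that some block has more than a fraction $1-\theta$ of its points in $\mathcal E$ is at most
$$Ke^{-L\,\mathrm{kl}(1-\theta\|\epsilon)}\to0.$$
Outside this event, every block-constant distribution gives $\mathcal E$ mass at most $1-\theta$. Then $(h_1+h_2)/2$ has mean margin at least $\theta$, so one of $h_1,h_2$ has edge at least $\gamma$.

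Let the weak learner return $h_1$ or $h_2$ whenever one of them has edge at least $\gamma$, and any valid hypothesis otherwise. The final prediction is then a function of $(h_1(X),h_2(X))$. Given $\mathcal E$, this pair is independent of the uniform label $Y$. The error is therefore at least $\epsilon/2$. □

**Proof of Corollary 4.2.** If $L=o(\log T)$, then $K\mu_{\min}^L\to\infty$. So, with probability tending to one, every atom of $\mu$ fills an entire block. By (2.1) and (3.2),
$$\hat m(w_M)\ge\frac{M\theta^2}{2L}-r_T>0.$$
Hence every atom is classified correctly. If $L\ne o(\log T)$, then $r_T$ is bounded along a subsequence, and Theorem 4.1(3) applies. □

### A.5 Label noise

Put $\varphi(z)=(1-\eta)e^{-z}+\eta e^z=\cosh(z-a)/\cosh a$. Averaging over the flips gives
$$\Lambda(w)=\lim_n\frac1n\log\mathbb E\prod_{t\le n}\varphi\big(c(X_t)f_w(X_t)\big).\tag{A.4}$$

**Proof of Theorem 4.3.** For $w=2av/(1+\theta)$, every clean margin lies within $a(1-\theta)/(1+\theta)$ of $a$. So $\Lambda(w)\le\log\kappa$ and $r^*\ge-\log\kappa$. By Lemma 2.1,
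$$e^{\Lambda(w^{(r)})}\le\max(e^{-r},\kappa).$$
Since $\varphi>0$ everywhere and $\varphi\ge1$ on $(-\infty,0]$, the expectation in (A.4) at $w^{(r)}$ is at least $\mathbb P(X_1,\dots,X_n\in\mathcal E)$. This proves the inequality.

For a Markov chain, a state $x\in\mathcal E$ would make the limit superior at least $P(x,x)$. So $\mathcal E$ is empty, and $v^{(r)}$ has positive margin at each of the finitely many states. Theorem 3.1 completes the proof. □

**Proof of Proposition 4.4.** Assumptions (A1)–(A3) hold by Section 2.2. Passing to subsequences, we may assume $r_T\to r\in[0,\infty]$. If $r=0$, the unique best hypothesis is $h_1$, because $\pi<b$, and it errs on $(-1,1,1)$.

Let $r>0$. By symmetry and uniqueness, $w^{(r)}=(s,t/2,t/2)$. Here $(s,t)\ne0$ minimizes $\log\mathcal L+\rho(r)(|s|+|t|)$, where
$$\mathcal L(s,t)=2b\,\varphi(s)+b\,\varphi(s+t)+\pi\,\varphi(t-s).$$
The margin at $(-1,1,1)$ is $t-s$. By Theorem 3.1 it suffices to show $t<s$.

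Suppose instead that $t\ge s$. Then $t>0$ or $s<0$. In either case the optimality conditions give $\partial_s\mathcal L\ge\partial_t\mathcal L$, that is,
$$b\varphi'(s)\ge\pi\varphi'(t-s)\ge\pi\varphi'(0).$$
Hence $\sinh(s-a)\ge-(\pi/b)\sinh a>-\sinh(a/3)$, so $s>2a/3$.

Now $t>0$, so $\partial_t\mathcal L\le0$. This gives $b\varphi'(s+t)\le-\pi\varphi'(0)$, and so $\sinh(s+t-a)<\sinh(a/3)$. Thus $s+t<4a/3$, which contradicts $s+t\ge2s>4a/3$. □
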